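\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{\Large\bf Echo constraints, feasibility and a maximum principle for a class of stochastic delayed systems with non-convex terminal constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

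\begin{abstract}
We study a nonlinear stochastic differential delayed equation whose terminal state must lie almost surely in a possibly non-convex set $K$. An unconstrained square integrable drift control, the nonlinear terms and the noise enter through the input matrix of a controllable linear pair. A second control, with compact range, may act on the diffusion. The delay $\delta$ is arbitrary.

Suppose that the coefficients are Lipschitz, the initial path is H\"older continuous, and $K$, the control range and the diffusion are tame (for example semialgebraic). We show that the constraint at time $T$ induces explicit constraints at all the times $T-k\delta$. The problem is feasible if and only if the initial path satisfies the induced constraint at one point. Otherwise every control misses $K$ almost surely.

For differentiable data, a convex control range and any Borel set $K$, we prove a normal maximum principle. Its adjoint process may be discontinuous at the times $T-k\delta$, and it satisfies a transversality condition along flat directions of the constraints. A scalar linear-quadratic example shows that these discontinuities occur for every $\delta<T$. We also treat a production-consumption model.
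\end{abstract}

\section{Introduction}

A constraint $X(T)\in K$ that must hold almost surely is usually treated by the backward formulation of El Karoui, Peng and Quenez \cite{EPQ} and Ji and Zhou \cite{JZ}. It applies when the control determines the diffusion bijectively, so that $X(T)$ itself can serve as the control. Liu, L\"u, Zhang and Zhang \cite{LLZZ} obtain multipliers under a finite codimensionality condition. When the control acts through the drift, even the existence of a control meeting the constraint is delicate. For linear systems without delay, see \cite{LYZ,WYYY,BSV} and the recent classification of L\"u and Wang \cite{LW}.

For delayed systems without state constraints, Chen and Wu \cite{CW} proved a maximum principle whose adjoint equation is an anticipated backward stochastic differential equation (BSDE). More general versions are in \cite{GM,MSWZ}. Wen and Shi \cite{WS} added a terminal constraint. They need a convex $K$, a diffusion that is invertible in the control, and a delay small enough for a time-delayed BSDE to be well posed. They do not ask when the constraint can be met, and they leave non-convex constraints open. Their motivating example is the production-consumption model of \cite{CW},
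\begin{equation}\label{model}
dX(t)=[f(X(t-\delta))-c(t)]dt+\sigma(X(t-\delta))dW(t).
\end{equation}
Its diffusion contains no control, so they had to alter it before applying their theorem.

In this paper we consider the system
\begin{equation}\label{state}
\begin{cases}
dX(t)=\big\{AX(t)+B[b(t,X(t),X(t-\delta),v(t))+u(t)]\big\}dt\\
\qquad\qquad+B\sigma(X(t),X(t-\delta),v(t))dW(t),&0\le t\le T;\\
X(t)=\eta(t),&-\delta\le t\le0.
\end{cases}
\end{equation}
Here $(A,B)$ satisfies the Kalman rank condition, $u$ is square integrable and unconstrained, and $v$ takes values in a compact set $V$. This class contains the dynamics \eqref{model} and higher order equations such as forced oscillators with delayed noise. It complements the class of \cite{WS}, where the diffusion control is unbounded and there is no separate drift control. We prove two main results, both for arbitrary $T$ and $\delta$.

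The first decides feasibility (Theorem \ref{main}). It assumes Lipschitz coefficients, a H\"older continuous $\eta$, and tame $K$, $V$, $\sigma$ in the sense of (H3.2). We construct a map $\cE$ on subsets of $\R^n$. When $B=I$, a point $y$ belongs to $\cE(S)$ exactly when $S$ contains a submanifold to which $\sigma(\cdot,y,v)$ can be made tangent at every point by a choice of $v$. We show that $X(T)\in K$ forces the \emph{echo constraints}
\[
X(T-\delta)\in\cE(K),\quad X(T-2\delta)\in\cE^2(K),\quad\dots
\]
and that these are the only obstruction:
\[
\text{the problem is feasible}\iff\eta(T-N\delta)\in\cE^N(K),\qquad N=\lceil T/\delta\rceil.
\]
If the condition fails, $K$ cannot even be reached with positive probability. For example, the equation $dX=u\,dt+X(t-\delta)dW$ with $\eta\equiv1$ can be steered to $0$ at time $T$ when $\delta=0$, but for no $\delta>0$ and no $T$.

The second result is a maximum principle (Theorem \ref{mp}). It holds for differentiable data, convex $V$ and every Borel set $K$, and the multiplier of the cost equals one. The adjoint process solves the anticipated BSDE between consecutive times $T-k\delta$. At those times it satisfies a transversality condition along flat directions of the constraints. For affine drift, linear noise, a linear subspace $K$ and convex costs, the conditions are also sufficient. Proposition \ref{jump} shows that the usual principle, with a continuous adjoint process, fails for \eqref{state} even if the multiplier of the cost may vanish.

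There are two main difficulties. First, the sets $\cE^k(K)$ may be singular even when $K$ is smooth, and the manifolds involved depend on a random past state. We handle this by an o-minimal cell decomposition ordered along the Kalman flag of $(A,B)$. Second, an arbitrarily small perturbation of a feasible control can violate the echo constraints, so every variation has to be corrected at all the times $T-k\delta$.

Several ingredients have precedents. Tangency of the noise to the target is familiar from stochastic target problems \cite{ST}. The weight $(T-t)^{-1}$ appears in the reachability condition of \cite{BSV}, and feedback with this gain is used for coupling in \cite{Wang}. That a delayed diffusion coefficient lets one reconstruct the past from a later \emph{path segment} is discussed in \cite{HMS}. Adjoint equations with measure terms arise in \cite{GM}, where the terminal cost explicitly depends on the past. To our knowledge, the echo constraints and the resulting criterion are new.

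Section 2 contains preliminary results. In Section 3 we formulate the problem, characterize feasibility and derive the maximum principle. Section 4 gives two applications.

\section{Preliminaries}

Let $(\Omega,\cF,P)$ be a complete probability space with the augmented filtration $\{\cF_t\}$ of a $d$-dimensional Brownian motion $W$. Write $E_t=E[\,\cdot\,|\cF_t]$. All processes are progressively measurable, $\|w\|^2=E\int|w|^2dt$, and $C$ is a generic constant. Set $N=\lceil T/\delta\rceil$ and $t_k=T-k\delta$, so that $t_N\in(-\delta,0]$. For $0\le k<N$ put
\[
s_k=\max(t_{k+1},0),\qquad I_k=[s_k,t_k),\qquad\tau=\tau(t)=t_k-t\quad(t\in I_k).
\]
Note that $\tau(t+\delta)=\tau(t)$. Throughout the paper we assume:

\begin{itemize}
\item[\bf(H2.1)] $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$ satisfy $\operatorname{rank}(B,AB,\dots,A^{n-1}B)=n$.
\end{itemize}

Let $F_{-1}=\{0\}$ and $F_j=\operatorname{Im}(B,\dots,A^jB)$. After an orthogonal change of coordinates there are integer \emph{levels} $n>\kappa_1\ge\dots\ge\kappa_n=0$ such that $F_j=\{x:x_i=0\text{ whenever }\kappa_i>j\}$. Put $\Lambda_\tau=\operatorname{diag}(\tau^{\kappa_i})$. Let $\beta$ be the matrix whose $i$th row is the $i$th row of $A^{\kappa_i}B/\kappa_i!$. For $0<\tau\le\delta$ and $|s|\le\tau$,
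\begin{equation}\label{scale}
\Lambda_\tau B=B,\qquad|\Lambda_\tau^{-1}e^{As}\Lambda_\tau|\le C,\qquad\Lambda_\tau^{-1}e^{A\tau}B=\beta+O(\tau).
\end{equation}
Indeed, $AF_j\subset F_{j+1}$ makes $s\Lambda_\tau^{-1}A\Lambda_\tau$ bounded, and the $i$th row of $A^jB$ vanishes for $j<\kappa_i$. If $B=I$, then $\Lambda_\tau=\beta=I$.

The first lemma says that a square integrable drift cannot cancel persistent noise.

\begin{lemma}\label{noatom}
Let $G$ be a vector It\^o process on $[s_k,t_k]$ with $dG_i=\tau^{n_i}(a_idt+z_idW)$, where $n_i\ge0$. Assume that $\int|a|^2dt<\infty$ and $\sup|z|<\infty$ a.s. Then
\[
P\Big(G(t_k)=0,\ \liminf_{t\uparrow t_k}|z(t)|>0\Big)=0.
\]
\end{lemma}

\begin{proof}
Fix $c\in(0,1)$. Let $D$ be the event that $G(t_k)=0$ and $c\le|z(t)|\le1/c$ for all $t<t_k$ near $t_k$. It suffices to show $P(D)=0$. Let $\tilde z=z$ when $c\le|z|\le1/c$, and let $\tilde z$ be a fixed matrix of norm one otherwise. For $t\in I_k$ define
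\[
U_i(t)=\tau^{-n_i-1/2}\Big(G_i(t)+\int_t^{t_k}(t_k-s)^{n_i}\tilde z_i(s)dW(s)\Big).
\]
Write $U(t)=U'+U''$, where $U'$ is the $\cF_t$-measurable first term. Then $E_tU''=0$, $E_t|U''|^2\ge c_1>0$ and $E_t|U''|^4\le C$, uniformly in $t$. Hence
\[
E_t|U(t)|^2\ge|U'|^2+c_1,\qquad E_t|U(t)|^4\le C(|U'|^2+c_1)^2.
\]
By the Paley--Zygmund inequality, the event $D_t=\{|U(t)|^2\ge c_1/2\}$ satisfies $P(D_t|\cF_t)\ge c_2>0$. Since $P(D|\cF_t)\to1_D$ in $L^1$ as $t\uparrow t_k$,
\[
\liminf_{t\uparrow t_k}P(D\cap D_t)\ge c_2P(D).
\]
On $D$, for $t$ near $t_k$,
\[
|U_i(t)|=\tau^{-n_i-1/2}\Big|\int_t^{t_k}(t_k-s)^{n_i}a_i\,ds\Big|\le\Big(\int_t^{t_k}|a_i|^2ds\Big)^{1/2}\to0.
\]
So $P(D\cap D_t)\to0$, and $P(D)=0$.
\end{proof}

Noise that dies out fast enough can be cancelled.

\begin{lemma}\label{steer}
Let $\Sigma(t,x)$ be a random $\R^{m\times d}$-valued coefficient on $I_k$, uniformly Lipschitz in $x$. Let $\rho_0$ be $\cF_{s_k}$-measurable, and suppose that
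\[
\Xi:=E|\rho_0|^2+E\int_{I_k}\Big(|\alpha|^2+\frac{|\gamma|^2+|\Sigma(t,0)|^2}{\tau}\Big)dt<\infty.
\]
Then there is $w$ with $\|w\|^2\le C\Xi$ such that the solution of
\[
d\rho=(A\rho+Bw+\Lambda_\tau\alpha)dt+(B\Sigma(t,\rho)+\Lambda_\tau\gamma)dW,\qquad\rho(s_k)=\rho_0,
\]
satisfies $\rho(t_k)=0$. The constant depends on $\Sigma$ only through its Lipschitz constant.
\end{lemma}

\begin{proof}
Let $\mathsf D=\operatorname{diag}(\kappa_i)$. An eigenvector of $\mathsf D$ lies in $F_j\cap F_{j-1}^\perp$ for some $j$. If it were orthogonal to $\operatorname{Im}\beta$, it would be orthogonal to $\operatorname{Im}A^jB$ and hence to $F_j$, which is impossible. By the Hautus test, $(\mathsf D,\beta)$ is controllable. Pole placement and the Lyapunov equation give matrices $\mathsf F$ and $\mathsf P>0$ with
\[
(\mathsf D+\beta\mathsf F)^\top\mathsf P+\mathsf P(\mathsf D+\beta\mathsf F)+\mathsf P=-2I.
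\]
Put $\hat\rho=\Lambda_\tau^{-1}e^{A\tau}\rho$ and use the feedback $w=\mathsf F\hat\rho/\tau$. The closed loop is well posed on $I_k$. By \eqref{scale} and $|\rho|\le C|\hat\rho|$,
\[
d\hat\rho=\big[\tau^{-1}(\mathsf D+\beta\mathsf F)\hat\rho+O(|\hat\rho|+|\alpha|)\big]dt+O\big(|\hat\rho|+|\gamma|+|\Sigma(t,0)|\big)dW.
\]
By It\^o's formula and Young's inequality, $\Phi(t)=\tau^{-1}E\la\mathsf P\hat\rho,\hat\rho\ra$ satisfies
\[
\Phi'\le-\tau^{-2}E|\hat\rho|^2+C\Phi+CE\big[|\alpha|^2+\tau^{-1}(|\gamma|^2+|\Sigma(t,0)|^2)\big].
\]
Gronwall's inequality gives $\sup\Phi+\|w\|^2\le C\Xi$. Thus $\rho$ extends continuously to $t_k$, and $E|\rho(t)|^2\le C\Xi\tau\to0$.
\end{proof}

An \emph{o-minimal structure} is a family of subsets of the spaces $\R^\ell$, called \emph{definable}, with the following properties. It contains the semialgebraic sets. It is closed under finite Boolean operations, products and projections. Its subsets of $\R$ are the finite unions of points and intervals. A map is definable if its graph is. The semialgebraic sets form one such structure. Another is $\R_{\rm an}$, which contains the bounded subanalytic sets and the restrictions of analytic functions to compact cubes. The following facts are in \cite[Chapters 3, 6 and 7]{vdD}; see also \cite{vdDM}.

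\begin{proposition}\label{omin}
Fix an o-minimal structure and an order of the coordinates of $\R^\ell$.
\begin{itemize}
\item[(i)] Given finitely many definable sets and maps, there is a finite partition of $\R^\ell$ into $C^2$ cells such that each set is a union of cells and each map is $C^2$ on the cells in its domain.
\item[(ii)] A $C^2$ cell is a definable $C^2$ submanifold whose coordinates split into \emph{free} and \emph{bound} ones. It is a graph over an open set of the free coordinates, and each bound coordinate is a definable $C^2$ function of the free coordinates preceding it. Its projection onto an initial segment of the coordinates is a cell.
\item[(iii)] Derivatives of definable maps are definable. A definable family of nonempty sets has a definable selection.
\end{itemize}
\end{proposition}

\section{Main results}

\subsection{Problem formulation}

A \emph{control} is a pair $(u,v)$ with values in $\R^m\times V$ and $\int_0^T|u|^2dt<\infty$ a.s. It is \emph{admissible} if $\|u\|<\infty$. It is \emph{feasible} if, in addition, the solution of \eqref{state} satisfies $X(T)\in K$ a.s., where $K\subset\R^n$ is a Borel set. We use the following assumptions.

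\begin{itemize}
\item[\bf(H3.1)] $V\subset\R^q$ is nonempty and compact. The maps $b(t,x,y,v)\in\R^m$ and $\sigma(x,y,v)\in\R^{m\times d}$ are continuous, and uniformly Lipschitz in $(x,y)$. The path $\eta$ is deterministic and H\"older continuous.
\item[\bf(H3.2)] In some o-minimal structure, $K$ is a countable union of definable sets, $V$ is definable, and $\sigma$ is definable on $[-j,j]^{2n}\times V$ for every $j$.
\item[\bf(H3.3)] $V$ is convex. The maps $b,\sigma$ and the real functions $l(t,x,y,u,v)$, $\phi(x)$ are measurable, and $C^1$ in $(x,y,u,v)$. With $\varpi=1+|x|+|y|+|u|$,
\[
|b_v|+|\sigma_v|+|l_x|+|l_y|+|l_u|+|\phi_x|\le C\varpi,\qquad|l|+|l_v|\le C\varpi^2.
\]
\end{itemize}

For instance, (H3.2) holds if $V$ is compact and semialgebraic, $\sigma$ is analytic or semialgebraic, and $K$ is subanalytic, open or countable. Under (H3.1), \eqref{state} has a unique continuous solution for each control. If the control is admissible, then $E\sup|X|^2<\infty$, and for some $\epsilon>0$,
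\begin{equation}\label{holder}
E|X(t)-X(s)|^2\le C|t-s|^\epsilon,\qquad s,t\in[-\delta,T].
\end{equation}
The control problem is
\[
\textbf{Problem A:}\quad
\begin{cases}
\text{Minimize }\ J(u,v)=E\Big[\displaystyle\int_0^Tl(t,X(t),X(t-\delta),u(t),v(t))dt+\phi(X(T))\Big]\\
\text{over all feasible }(u,v).
\end{cases}
\]
Taking $b+u$ as the new drift control preserves the three classes of controls. It replaces $l$ by $l(t,x,y,u-b,v)$, which again satisfies (H3.3). \emph{We therefore take $b=0$ in all proofs.}

\subsection{Echo constraints and feasibility}

For a linear subspace $L\subset\R^n$ define
\[
\cN(L)=\{z\in\R^m:\ A^jBz\in L+F_{j-1}\text{ for }0\le j<n\}.
\]
This subspace increases with $L$, and $\cN(L)=L$ if $B=I$. For a matrix $z$, we write $z\in\cN(L)$ when all its columns lie in $\cN(L)$. Let $\pr_1(x,y)=x$ and $\pr_2(x,y)=y$.

\begin{definition}
A nonempty $C^1$ submanifold $M\subset\R^n$, possibly a point, is \emph{$y$-compatible} if for each $x\in M$ there is $v\in V$ with $\sigma(x,y,v)\in\cN(T_xM)$. For $S\subset\R^n$ put
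\[
\cG(S)=\{(x,y):x\text{ lies on a $y$-compatible submanifold }M\subset S\},\qquad\cE(S)=\pr_2\cG(S).
\]
The \emph{echo sets} are $K_0=K$ and $K_{k+1}=\cE(K_k)$.
\end{definition}

The echo sets do not depend on $b$, $\eta$, $T$ or $\delta$.

\begin{theorem}\label{main}
Assume (H2.1), (H3.1) and (H3.2). For every control, almost surely on $\{X(T)\in K\}$,
\begin{equation}\label{echo}
(X(t_k),X(t_{k+1}))\in\cG(K_k),\qquad0\le k<N.
\end{equation}
Moreover, the following are equivalent:
\begin{itemize}
\item[(i)] a feasible control exists;
\item[(ii)] some control satisfies $P(X(T)\in K)>0$;
\item[(iii)] $\eta(T-N\delta)\in K_N$.
\end{itemize}
\end{theorem}

We prove three lemmas under these assumptions. Cells $Z$ in the space of pairs $(x,y)$ are taken for the order $y_1,\dots,y_n,x_1,\dots,x_n$. Let $\theta$ collect the free coordinates of $x$. Then $Z$ is parametrized as $x=\psi(y,\theta)$, where $(y,\theta)$ ranges over a relatively open subset $\mathcal O$ of $\pr_2Z\times\R^{\dim\theta}$.

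A bound coordinate $x_i$ satisfies $g_i(x,y):=x_i-h_i(x,y)=0$, where $h_i$ depends only on $y$ and on free coordinates $x_j$ with $j<i$. In particular, $g_i$ involves only coordinates of $x$ of level at least $\kappa_i$. The fibre $Z_y=\{x:(x,y)\in Z\}$ has tangent space $T_xZ_y=\bigcap_i\ker\partial_xg_i$. We claim that
\begin{equation}\label{tangent}
z\in\cN(T_xZ_y)\iff\partial_xg_i\,A^{\kappa_i}Bz=0\ \text{ for every bound }x_i.
\end{equation}
The forward implication holds because $\partial_xg_i$ vanishes on $F_{\kappa_i-1}$. Conversely, fix $j$. The vector $A^jBz\in F_j$ is annihilated by $\partial_xg_i$ for $\kappa_i>j$, and by hypothesis for $\kappa_i=j$. The remaining equations can be met in increasing order of $i$ by changing bound coordinates of level below $j$. This changes the vector by an element of $F_{j-1}$, which proves the claim.

Call $Z$ \emph{bad} if $\sigma(x,y,v)\notin\cN(T_xZ_y)$ for all $(x,y)\in Z$ and $v\in V$. Call $Z$ \emph{good} if there is a $C^2$ map $\nu:Z\to V$ such that $\bar\sigma(x,y):=\sigma(x,y,\nu(x,y))$ is $C^2$ and belongs to $\cN(T_xZ_y)$ throughout $Z$.

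\begin{lemma}\label{cells}
Let $S$ be a countable union of definable sets. Then $S\times\R^n$ is a countable union of good and bad cells. The good cells lie in $\cG(S)$, and $\cE(S)$ is the union of their projections $\pr_2Z$. In particular, $\cE(S)$ is a countable union of definable sets.
\end{lemma}

\begin{proof}
For the first assertion, it suffices to show that each bounded cell $Z$ is a finite union of good and bad cells. We use induction on $\dim Z$. By \eqref{tangent}, the set $Z^+$ of points of $Z$ at which some $v$ gives $\sigma(x,y,v)\in\cN(T_xZ_y)$ is definable. Select such a value $\nu(x,y)$ definably. Partition $Z$ into cells that either miss $Z^+$, or lie in $Z^+$ and make $\nu$ and $\bar\sigma$ of class $C^2$. A cell of full dimension is open in $Z$, so its fibres have the same tangent spaces as those of $Z$. It is therefore good or bad. The induction hypothesis covers the other cells.

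The fibres of a good cell are compatible submanifolds of $S$, so the cell lies in $\cG(S)$. Conversely, let $M\subset S$ be $y$-compatible. The countably many fibres $Z_y$ cover $M$, and each is a countable union of compact sets. By Baire's theorem, a nonempty open part of $M$ lies in one $Z_y$. There $T_xM\subset T_xZ_y$. Since $\cN$ is increasing, $Z$ is not bad. Hence $Z$ is good and $y\in\pr_2Z$.
\end{proof}

\begin{lemma}\label{bad}
If $Z$ is a bad cell and $0\le k<N$, then $P((X(t_k),X(t_{k+1}))\in Z)=0$ for every control.
\end{lemma}

\begin{proof}
It suffices to treat a compact subset $Z'$ of $Z$. Multiply each $h_i$ by a cut-off in the same variables, so that it is globally $C^2$, has bounded derivatives, and is unchanged near $Z'$. The variable $Y=X(t_{k+1})$ is $\cF_{s_k}$-measurable. On $I_k$,
\[
d(e^{A\tau}X)=e^{A\tau}B\big(u\,dt+\sigma(t)dW\big),\qquad\sigma(t)=\sigma(X(t),X(t-\delta),v(t)),
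\]
and $\sigma(\cdot)$ has bounded paths. For bound $x_i$ put $G_i=g_i(e^{A\tau}X,Y)$. Since $g_i$ involves only levels at least $\kappa_i$, It\^o's formula and \eqref{scale} give $dG_i=\tau^{\kappa_i}(a_idt+z_idW)$, with
\[
|a_i|\le C(|u|+|\sigma(t)|^2),\qquad z_i=\frac1{\kappa_i!}\partial_xg_i(e^{A\tau}X,Y)A^{\kappa_i}B\sigma(t)+O(\tau|\sigma(t)|).
\]
On $\{(X(t_k),Y)\in Z'\}$ we have $G(t_k)=0$. Also $(X(t),X(t-\delta))\to(X(t_k),Y)$ as $t\uparrow t_k$. As $Z$ is bad and $V$ is compact, \eqref{tangent} gives $\liminf|z(t)|>0$ on this event. Lemma \ref{noatom} applies.
\end{proof}

\begin{lemma}\label{good}
Let $Z$ be a good cell, $Q$ a compact set and $D$ a closed cube with $Q\times D\subset\mathcal O$. Every admissible control on $[0,s_k]$ for which $Y=X(t_{k+1})\in Q$ a.s.\ has an admissible extension to $[0,t_k]$ with $X(t_k)\in\psi(Y,D)$ a.s.
\end{lemma}

\begin{proof}
We construct a reference process $R=\psi(Y,\theta)$ and steer $X$ onto it. If there are no free coordinates, $D$ is a point and $R$ is constant in time. Otherwise let $D$ have centre $c$ and side $\pi/\lambda$, and put $U(s)=-\log\cos(\lambda s)$. Then $U''=(U')^2+\lambda^2$. Let $C_*=1+\sup|\beta\bar\sigma|^2$, the supremum being taken over $Q\times D$. Starting from $\theta(s_k)=c$, solve for the free indices $j$
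\[
d\theta_j=\tau^{\kappa_j}\big(a_jdt+(\beta\bar\sigma(R,Y))_jdW\big),\qquad a_j=-C_*\tau^{\kappa_j}U'(\theta_j-c_j).
\]
The coefficients are locally Lipschitz inside $D$. The drift of the nonnegative process $\sum_jU(\theta_j-c_j)$ is at most $C-|a|^2/C_*^2$. Stopping this process at large levels shows that $\theta$ stays inside $D$ up to time $t_k$ and that $\|a\|<\infty$.

For bound $x_i$, apply It\^o's formula to $R_i=h_i(R,Y)$. Its drift is $\tau^{\kappa_i}O(1+|a|)$. Its diffusion coefficient is
\[
\tau^{\kappa_i}\Big(\sum_{j<i,\ \kappa_j=\kappa_i}\partial_{x_j}h_i\,(\beta\bar\sigma)_j+O(\tau)\Big)=\tau^{\kappa_i}\big((\beta\bar\sigma)_i+O(\tau)\big),
\]
where the equality is \eqref{tangent}. By \eqref{scale}, $\bar X=e^{-A\tau}R$ therefore satisfies
\[
d\bar X=(A\bar X+\Lambda_\tau\alpha)dt+(B\bar\sigma(R,Y)+\Lambda_\tau\gamma)dW,\qquad\|\alpha\|<\infty,\quad|\gamma|\le C\tau.
\]
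Choose $v=\nu(R,Y)$. On $I_k$ the process $X(t-\delta)$ is already determined. So $\rho=X-\bar X$ solves the equation of Lemma \ref{steer} with $w=u$, with $-\alpha,-\gamma$ in place of $\alpha,\gamma$, and with
\[
\Sigma(t,\rho)=\sigma(\bar X+\rho,X(t-\delta),v)-\sigma(R,Y,v).
\]
Here $|\Sigma(t,0)|\le C(\tau+|X(t-\delta)-Y|)$, so $\Xi<\infty$ by \eqref{holder}. Lemma \ref{steer} provides a square integrable $u$ with $X(t_k)=R(t_k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{cells} applies to every $K_k$. By Lemma \ref{bad}, almost surely on $\{X(t_k)\in K_k\}$ the pair $(X(t_k),X(t_{k+1}))$ lies in a good cell of $K_k\times\R^n$. Hence it lies in $\cG(K_k)$, and $X(t_{k+1})\in K_{k+1}$. Induction on $k$ proves \eqref{echo} and (ii)$\Rightarrow$(iii). The implication (i)$\Rightarrow$(ii) is trivial.

For (iii)$\Rightarrow$(i), call a compact set $Q$ \emph{$k$-viable} if every admissible control on $[0,\max(t_k,0)]$ with $X(t_k)\in Q$ a.s.\ has a feasible extension. We show that $K_k$ is a countable union of $k$-viable sets for $0\le k\le N$. The case $k=N$ gives the implication.

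The case $k=0$ holds because $K$ is a countable union of cells, hence of compact sets. Suppose that $K_k=\bigcup_iQ_i$ with $k$-viable $Q_i$. By Lemma \ref{cells} and local compactness of cells, $K_{k+1}$ is a countable union of compact sets $Q$, each equipped with a good cell and a cube $D$ as in Lemma \ref{good}. Fix one of them.

For $y\in Q$, the closed sets $\{\theta\in D:\psi(y,\theta)\in Q_i\}$ cover $D$. By Baire's theorem, one of them contains a cube $D'$ with rational vertices. So $Q$ is the union of the countably many compact sets
\[
Q(i,D')=\{y\in Q:\psi(y,D')\subset Q_i\}.
\]
Each of these is $(k+1)$-viable by Lemma \ref{good}.
\end{proof}

Thus Problem A is equivalent to the problem with the $N$ constraints \eqref{echo}.

\begin{remark}\rm
Here are two examples with $B=I$ and $d=1$. First, let $K$ be the unit circle in $\R^2$ and $\sigma(x,y)=x^\perp+y$, where $x^\perp=(-x_2,x_1)$. An arc is $y$-compatible exactly when $y=0$, and a point $x$ exactly when $y=-x^\perp$. So $K_k=K\cup\{0\}$ for $k\ge1$, and the circle can be reached if and only if $|\eta(t_N)|\in\{0,1\}$. Second, let $\sigma(x,y)=y-g(x)$ with $g$ Lipschitz and analytic. A point $a$ can be reached if and only if the $N$th iterate $g^N(a)$ equals $\eta(t_N)$. In particular, the echo sets need not stabilize.
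\end{remark}

\begin{remark}\rm
Neither tameness nor square integrability can be dropped. Consider $dX=u\,dt+dW$. A compact nowhere dense set $K$ of positive measure has $\cE(K)=\emptyset$, yet $u=0$ reaches it with positive probability. A point also has empty echo set, yet it is reached by the Brownian bridge drift, which lies in $L^a(dt\times dP)$ for every $a<2$.
\end{remark}

\subsection{Variational equation}

In the rest of this section we assume (H3.1) and (H3.3). Assumption (H3.2) is not needed. We first specify the directions in which the states $X(t_k)$ may be moved.

\begin{definition}
A \emph{system of free directions} is a family of linear subspaces $\cZ_k\subset\R^n\times\R^n$, $0\le k<N$, with the following properties, where $L_k=\{\xi:(\xi,0)\in\cZ_k\}$:
\begin{itemize}
\item[(a)] $K+\pr_1\cZ_0\subset K$, and $\pr_1\cZ_{k}\subset\pr_2\cZ_{k-1}$ for $k\ge1$;
\item[(b)] $\sigma(x+\xi,y+\xi',v)-\sigma(x,y,v)\in\cN(L_k)$ for all $x,y,v$ and $(\xi,\xi')\in\cZ_k$.
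\end{itemize}
A \emph{chain} is a family of square integrable $\cF_{t_k}$-measurable vectors $\zeta_k$, $0\le k<N$, such that $(\zeta_k,\zeta_{k+1})\in\cZ_k$ a.s., with $\zeta_N=0$. It is \emph{regular} if $E|\zeta_k-E_{t_k-h}\zeta_k|^2=O(h)$ for each $k$.
\end{definition}

The choice $\cZ_k=\{0\}$ is allowed for every $K$ and $\sigma$. Section 4.1 gives the natural choice for linear problems. Fix a system of free directions, and let $\Pi_k$ be the orthogonal projection onto $\cN(L_k)$. A \emph{source} is a triple $\mathsf s=(\alpha,\gamma,\vartheta)$ of processes with values in $\R^n\times\R^{n\times d}\times\R^{m\times d}$ such that $\vartheta\in\cN(L_k)$ on $I_k$ and
\[
\|\mathsf s\|^2:=E\int_0^T\big(|\alpha|^2+\tau^{-1}|\gamma|^2+\tau^{-1/2}|\vartheta|^2\big)dt<\infty.
\]
Sources form a Hilbert space. We write $\rho_\delta(t)=\rho(t-\delta)$.

\begin{lemma}\label{correct}
Let $\Sigma(t,\xi,\xi')$ be a random coefficient that is uniformly Lipschitz in $(\xi,\xi')$ and vanishes at $(0,0)$. Assume that $\Sigma(t,\xi,\xi')\in\cN(L_k)$ for $t\in I_k$ and $(\xi,\xi')\in\cZ_k$. For every source $\mathsf s$ there is $w$ such that the solution of
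\begin{equation}\label{corr}
d\rho=(A\rho+Bw+\Lambda_\tau\alpha)dt+\big(B\Sigma(t,\rho,\rho_\delta)+B\vartheta+\Lambda_\tau\gamma\big)dW,\qquad\rho|_{[-\delta,0]}=0,
\end{equation}
has the following properties: $(\rho(t_k))_k$ is a chain, and $\|w\|^2+E\sup|\rho|^2\le C\|\mathsf s\|^2$. The constant depends on $\Sigma$ only through its Lipschitz constant.
\end{lemma}

\begin{proof}
We construct $w$ forward in time. Suppose it is defined on $[0,s_k]$, with $\|w\|\le C\|\mathsf s\|$ and $Y=\rho(t_{k+1})\in\pr_2\cZ_k$. Standard estimates for \eqref{corr} give
\begin{equation}\label{inc}
E\sup_{t\le s_k}|\rho|^2\le C\|\mathsf s\|^2,\qquad E|\rho_\delta(t)-Y|^2\le C\tau^{1/2}\|\mathsf s\|^2\quad(t\in I_k).
\end{equation}
Choose a linear map $\Gamma_k$ with $(\Gamma_ky,y)\in\cZ_k$ for $y\in\pr_2\cZ_k$. Choose linear maps $\lambda_j:\cN(L_k)\to L_k$ with $\lambda_jz-A^jBz\in F_{j-1}$, and put $\Theta_\tau=\sum_{j<n}\tau^j\lambda_j\Pi_k/j!$. Then $\Theta_\tau$ takes values in $L_k$, and by \eqref{scale},
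\[
e^{-A\tau}\Theta_\tau=B\Pi_k+\Lambda_\tau O(\tau).
\]
Solve $dR=\Theta_\tau(\Sigma(t,R,Y)+\vartheta)dW$ with $R(s_k)=\Gamma_kY$. Then $(R,Y)\in\cZ_k$, so $\Sigma(t,R,Y)\in\cN(L_k)$. Also $E\sup|R|^2\le C\|\mathsf s\|^2$. The process $\bar\rho=e^{-A\tau}R$ satisfies
\[
d\bar\rho=A\bar\rho\,dt+\big(B+\Lambda_\tau O(\tau)\big)\big(\Sigma(t,R,Y)+\vartheta\big)dW.
\]
Moreover,
\[
|\Sigma(t,\bar\rho,\rho_\delta)-\Sigma(t,R,Y)|\le C(\tau|R|+|\rho_\delta-Y|).
\]
By \eqref{inc}, Lemma \ref{steer} applies to $\rho-\bar\rho$ with $\Xi\le C\|\mathsf s\|^2$. It yields $w$ on $I_k$ with $\rho(t_k)=R(t_k)$. Thus $(\rho(t_k),Y)\in\cZ_k$, and property (a) allows the induction to continue.
\end{proof}

Let $(u^*,v^*)$ be optimal, with state $X^*$. Derivatives of the data are evaluated along this solution. The variational equation with source $\mathsf s$ is
\begin{equation}\label{var}
d\xi=(A\xi+B\hat u+\Lambda_\tau\alpha)dt+\big(B(\sigma_x\xi+\sigma_y\xi_\delta)+B\vartheta+\Lambda_\tau\gamma\big)dW,\qquad\xi|_{[-\delta,0]}=0.
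\end{equation}
A solution $(\xi,\hat u)$ with $\|\hat u\|<\infty$ is a \emph{response} to $\mathsf s$ if $(\xi(t_k))_k$ is a chain. Differentiating (b) shows that Lemma \ref{correct} applies to \eqref{var}. So every source has a response of size at most $C\|\mathsf s\|$. Put
\[
\cL(\xi,\hat u)=E\int_0^T\big(\la l_x,\xi\ra+\la l_y,\xi_\delta\ra+\la l_u,\hat u\ra\big)dt+E\la\phi_x,\xi(T)\ra.
\]

\subsection{Variational inequality}

\begin{lemma}\label{vi}
Let $v$ be a $V$-valued process, $h>0$ and $\hat v=(v-v^*)1_{\{\tau\ge h\}}$. Every response $(\xi,\hat u)$ to the source $(0,B\sigma_v\hat v,0)$ satisfies
\[
\cL(\xi,\hat u)+E\int_0^T\la l_v,\hat v\ra dt\ge0.
\]
\end{lemma}

\begin{proof}
For $\varepsilon\in(0,1)$ put $v^\varepsilon=v^*+\varepsilon\hat v$ and $\tilde X=X^*+\varepsilon\xi$. Define the remainder
\[
\mathcal R^\varepsilon=\sigma(\tilde X,\tilde X_\delta,v^\varepsilon)-\sigma(X^*,X^*_\delta,v^*)-\varepsilon(\sigma_x\xi+\sigma_y\xi_\delta+\sigma_v\hat v).
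\]
Then $\mathcal R^\varepsilon/\varepsilon\to0$ pointwise, and
\[
|\mathcal R^\varepsilon|/\varepsilon\le C\big(|\xi|+|\xi_\delta|+(1+|X^*|+|X_\delta^*|)|\hat v|\big).
\]
The right side is bounded in mean square, uniformly in $t$. By (b), the map $(I-\Pi_k)\sigma$ is invariant under translations by $\cZ_k$. In the corresponding bound for $(I-\Pi_k)\mathcal R^\varepsilon$ on $I_k$, we may therefore replace $(\xi,\xi_\delta)$ by $(\xi-\xi(t_k),\xi_\delta-\xi(t_{k+1}))$. This pair has mean square $O(\tau)$, and $\hat v$ vanishes for $\tau<h$. By dominated convergence, the source
\[
\mathsf s^\varepsilon=\big(0,\ B(I-\Pi_k)\mathcal R^\varepsilon,\ \Pi_k\mathcal R^\varepsilon\big)\quad\text{on }I_k
\]
has norm $o(\varepsilon)$. Apply Lemma \ref{correct} to $\mathsf s^\varepsilon$ and
\[
\Sigma(t,\rho,\rho')=\sigma(\tilde X+\rho,\tilde X_\delta+\rho',v^\varepsilon)-\sigma(\tilde X,\tilde X_\delta,v^\varepsilon).
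\]
We obtain $(\rho^\varepsilon,w^\varepsilon)$ of size $o(\varepsilon)$. The process $\tilde X+\rho^\varepsilon$ is the state of the control $(u^*+\varepsilon\hat u+w^\varepsilon,v^\varepsilon)$. Its terminal value lies in $K+\pr_1\cZ_0\subset K$, so this control is feasible. By (H3.3), its cost is
\[
J(u^*,v^*)+\varepsilon\Big(\cL(\xi,\hat u)+E\int_0^T\la l_v,\hat v\ra dt\Big)+o(\varepsilon).
\]
Optimality gives the inequality.
\end{proof}

\subsection{Maximum principle}

For $p\in\R^n$ and $r\in\R^{n\times d}$, define the Hamiltonian
\[
H=l(t,x,y,u,v)+\la p,Ax+B(b(t,x,y,v)+u)\ra+\la r,B\sigma(x,y,v)\ra.
\]
Where $H_u=0$, its first derivatives are unchanged by the reduction to $b=0$.

\begin{theorem}\label{mp}
Assume (H2.1), (H3.1) and (H3.3), and let $K$ be any Borel set. Let $(u^*,v^*)$ be optimal for Problem A, and fix a system of free directions. Then there are processes $(p,r)$, with $p$ continuous on each $I_k$, such that
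\begin{gather}
E\int_0^T\big(|\Lambda_\tau p|^2+\tau|\Lambda_\tau r|^2\big)dt<\infty,\label{m1}\\
-dp(t)=\big\{H_x(t)+E_t[H_y(t+\delta)]1_{\{t+\delta<T\}}\big\}dt-r(t)dW(t)\quad\text{on each }I_k,\label{m2}\\
H_u(t)=0,\qquad\la H_v(t),v-v^*(t)\ra\ge0\ \text{ for all }v\in V,\qquad\text{a.e., a.s.}\label{m3}
\end{gather}
With the convention $p(T)=\phi_x(X^*(T))$, every regular chain satisfies
\begin{equation}\label{m4}
\lim_{h\downarrow0}\sum_{k=0}^{N-1}E\big\la e^{-A^\top h}p(t_k-h)-p(t_k),\ \zeta_k\big\ra=0.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the multipliers.} The responses to the zero source form a linear space. By Lemma \ref{vi} with $v=v^*$, the functional $\cL$ vanishes on it. So $\cL(\xi,\hat u)$ depends only on the source. The dependence is linear, and it is bounded by Lemma \ref{correct}. The Riesz theorem gives $(p,r)$ satisfying \eqref{m1} such that, for every response to every source,
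\begin{equation}\label{riesz}
\cL(\xi,\hat u)=E\int_0^T\big(\la p,\Lambda_\tau\alpha\ra+\la r,\Lambda_\tau\gamma\ra\big)dt+O(\|\tau^{-1/4}\vartheta\|).
\end{equation}

\emph{Step 2: the conditions \eqref{m3}.} Any pair $(0,\hat u)$ is a response to $(-B\hat u,0,0)$. Hence \eqref{riesz} gives $l_u+B^\top p=0$. Next, apply Lemma \ref{vi} and \eqref{riesz} to a response to $(0,B\sigma_v\hat v,0)$. This gives $E\int_{\{\tau\ge h\}}\la H_v,v-v^*\ra dt\ge0$. Take $v$ constant on an arbitrary progressive set and equal to $v^*$ elsewhere. Let the constant run through a countable dense subset of $V$, and let $h\downarrow0$. The pointwise inequality follows.

\emph{Step 3: the adjoint equation.} Fix $s\in(s_k,t_k)$, and let $f$ be the expression in braces in \eqref{m2}. It is square integrable on $[s_k,s]$. Consider the map
\[
\mathcal T(a,z)=\int_{s_k}^sa\,dt+\int_{s_k}^sz\,dW
\]
from square integrable processes to $L^2(\cF_s;\R^n)$. It is onto by martingale representation. Its adjoint sends $\lambda$ to the martingale $E_t\lambda$ together with its integrand.

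For $(a,z)\in\ker\mathcal T$, let $d\xi=a\,dt+z\,dW$ on $[s_k,s]$, with $\xi=0$ outside $(s_k,s)$. Extend $a$ and $z$ by zero. Then $(\xi,0)$ is a response to the source given by
\[
\Lambda_\tau\alpha=a-A\xi,\qquad\Lambda_\tau\gamma=z-B(\sigma_x\xi+\sigma_y\xi_\delta),\qquad\vartheta=0.
\]
This source has finite norm because it vanishes where $\tau<t_k-s$. Shifting time in the delayed terms, \eqref{riesz} becomes
\[
E\int_{s_k}^s\big(\la p,a\ra+\la r,z\ra\big)dt=E\int_{s_k}^s\la f,\xi\ra dt.
\]
By It\^o's formula, the solution of $-d\tilde p=f\,dt-\tilde r\,dW$, $\tilde p(s)=0$, satisfies the same identity. So $(p-\tilde p,r-\tilde r)$ belongs to $(\ker\mathcal T)^\perp=\operatorname{Im}\mathcal T^*$. Thus $p$ has a continuous version solving \eqref{m2} on $[s_k,s]$, with $E\sup_{[s_k,s]}|p|^2<\infty$. Now let $s\uparrow t_k$.

\emph{Step 4: transversality.} Let $\zeta$ be a regular chain, and put $\zeta_k^h=E_{t_k-h}\zeta_k$ for small $h$. Starting from $\tilde\zeta_N=0$, define
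\[
\mu_k=\Gamma_k(\tilde\zeta_{k+1}-\zeta_{k+1}),\qquad\tilde\zeta_k=\zeta_k^h+\mu_k.
\]
Since $(\zeta_k^h,\zeta_{k+1})\in\cZ_k$, induction shows that $\tilde\zeta$ is a chain. It also shows that $\mu_k$ is $\cF_{s_k}$-measurable and $E|\mu_k|^2=O(h)$. By (H2.1), an $\cF_{s_k}$-measurable input with $|\hat u|\le C|\mu_k|$ steers $\dot\xi^\mu=A\xi^\mu+B\hat u$ from $0$ to $\mu_k$ over $I_k$.

Let $0<h'<h/2$. Let $\chi_+$ rise linearly from $0$ to $1$ on $[t_k-h,t_k-h+h']$, and let $\chi_-$ fall linearly from $1$ to $0$ on $[s_k,s_k+h']$. Both are continuous on $I_k$ and constant off these intervals. Put
\[
\xi=\xi^\mu+\chi_+e^{-A\tau}\zeta_k^h+\chi_-\tilde\zeta_{k+1}\quad\text{on }I_k.
\]
This process is adapted and continuous, and $\xi(t_k)=\tilde\zeta_k$. So $(\xi,\hat u)$ is a response to the source
\begin{gather*}
\Lambda_\tau\alpha=\dot\chi_+e^{-A\tau}\zeta_k^h+(\dot\chi_-I-\chi_-A)\tilde\zeta_{k+1},\\
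\gamma=-B(I-\Pi_k)(\sigma_x\xi+\sigma_y\xi_\delta),\qquad\vartheta=-\Pi_k(\sigma_x\xi+\sigma_y\xi_\delta).
\end{gather*}
By (b), in the formula for $\gamma$ we may subtract $(\tilde\zeta_k,\tilde\zeta_{k+1})$ from $(\xi,\xi_\delta)$. In particular the source has finite norm.

Let $h'\downarrow0$, which changes $\xi$ only where $\tau\ge h/2$. The limiting process satisfies $E|\xi|^2\le Ch$ where $\tau>h$, and $E|\xi-\tilde\zeta_k|^2\le C\tau^2$ where $\tau<h$. Hence, in this limit,
\[
\|\xi\|^2+\|\hat u\|^2\le Ch,\qquad\|\tau^{-1/4}\vartheta\|^2\le Ch^{1/2},\qquad\|\tau^{-1/2}\gamma\|^2\le Ch|\log h|.
\]
Since $p$ is continuous in mean square on each $I_k$, \eqref{riesz} yields
\[
E\la\phi_x,\tilde\zeta_0\ra=\sum_{k=0}^{N-1}E\la p(t_k-h),e^{-Ah}\zeta_k^h\ra-\sum_{k=1}^{N-1}E\la p(t_k),\tilde\zeta_k\ra+o(1)\qquad(h\downarrow0).
\]
In the first sum we may replace $\zeta_k^h$ by $\zeta_k$. Since $\tilde\zeta_k\to\zeta_k$ in $L^2$, this is \eqref{m4}.
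\end{proof}

\begin{theorem}\label{suff}
Assume (H2.1), (H3.1) and (H3.3). Let $b,\sigma$ be affine in $(x,y,v)$, and let $l,\phi$ be convex in $(x,y,u,v)$. Suppose that, for the chosen free directions, $(X(t_k)-X'(t_k))_k$ is a chain whenever $X,X'$ are states of feasible controls. Then a feasible control is optimal if and only if \eqref{m1}--\eqref{m4} hold for some $(p,r)$.
\end{theorem}

\begin{proof}
Only sufficiency remains. Let $(u^*,v^*)$ satisfy the conditions, and let $(u,v)$ be feasible. Put $\xi=X-X^*$ and $\hat u=u-u^*$. Since $E|\xi(t_k)-\xi(t_k-h)|^2\le Ch$, the chain $(\xi(t_k))_k$ is regular.

Apply It\^o's formula to $\la p,\xi\ra$ on each $[s_k,t_k-h]$, and sum over $k$. The anticipated and delayed terms match because $\tau$ is $\delta$-periodic and $\xi=0$ on $[-\delta,0]$. Together with \eqref{m3} and convexity, this gives
\begin{equation}\label{conv}
J(u,v)-J(u^*,v^*)\ge\sum_{k=0}^{N-1}E\big[\la p(t_k),\xi(t_k)\ra-\la p(t_k-h),\xi(t_k-h)\ra\big]+o(1).
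\end{equation}
Now
\[
\xi(t_k-h)=E_{t_k-h}\Big[e^{-Ah}\xi(t_k)-\int_{t_k-h}^{t_k}e^{A(\tau-h)}B\hat u\,dt\Big].
\]
By \eqref{scale}, the integrals contribute at most
\[
C\|\hat u\|\Big(h\sum_kE|\Lambda_hp(t_k-h)|^2\Big)^{1/2}
\]
to \eqref{conv} in absolute value. By \eqref{m1}, this tends to zero along some sequence $h\downarrow0$. The remaining terms tend to zero by \eqref{m4}.
\end{proof}

\section{Applications of the main results}

\subsection{Delayed linear-convex and linear-quadratic control}

Let the columns of $\sigma$ be $C_jx+D_jy$, $1\le j\le d$, and let $K$ be a linear subspace. For a subspace $S$, define
\[
L^0=S,\qquad L^{i+1}=\{x\in S:C_jx\in\cN(L^i)\text{ for all }j\}.
\]
This sequence decreases and reaches its limit $L(S)$ in at most $n$ steps.

\begin{proposition}
For every subspace $S$,
\[
\cG(S)=\{(x,y):x\in S,\ C_jx+D_jy\in\cN(L(S))\text{ for all }j\}.
\]
The subspaces $\cZ_k=\cG(K_k)$ form a system of free directions. Suppose also that (H3.1) and (H3.3) hold, $b$ is affine and $l,\phi$ are convex. Then, with these free directions, \eqref{m1}--\eqref{m4} are necessary and sufficient for a feasible control to be optimal.
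\end{proposition}

\begin{proof}
Let $M\subset S$ be $y$-compatible. If all its tangent spaces lie in $L^i$, then $C_jx+D_jy\in\cN(L^i)$ on $M$. Differentiating along $M$ puts the tangent spaces in $L^{i+1}$. This proves the inclusion $\subset$. Conversely, each nonempty fibre of the right side is a translate of $L(S)$, and so is compatible.

Properties (a) and (b) follow from the formula, with $L_k=L(K_k)$. By \eqref{echo}, differences of feasible states give chains. The proof of \eqref{echo} applies without definability of $V$, because $\sigma$ does not involve $v$. So Theorem \ref{suff} applies.
\end{proof}

For example, take $K=\{0\}$ and
\[
dX_1=X_2dt,\qquad dX_2=u\,dt+\big(X_1(t-\delta)+\varepsilon X_2(t)\big)dW.
\]
Here $\cN(L)=\{0\}$ unless $L=\R^2$, so $K_1=\{y_1=0\}$. If $\varepsilon=0$, all later echo sets equal $K_1$, and feasibility means $\eta_1(t_N)=0$. If $\varepsilon\ne0$, then $K_2=\R^2$. The extra noise term thus makes every H\"older initial path feasible once $T>\delta$.

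We next solve a linear-quadratic problem in which the adjoint process jumps.

\begin{proposition}\label{jump}
Let $0<\delta<T$ and $\eta(t)=t_N-t$. Minimize $\frac12E\int_0^Tu^2dt$ subject to the scalar equation
\[
dX=u\,dt+X(t-\delta)dW,\qquad X(T)=0.
\]
There is a unique optimal control $u^*$. Its adjoint process $p=-u^*$ jumps with positive probability at each of $t_1,\dots,t_{N-1}$. Consequently, if $h_0u^*+\tilde p=0$ a.e., a.s., for a constant $h_0$ and a process $\tilde p$ that is continuous on $[0,T)$, then $h_0=0$ and $\tilde p=0$.
\end{proposition}

\begin{proof}
Here $K_k=\{0\}$ and $\cZ_k=\{0\}$. Define functions on $[0,\delta]$ by $\varphi_0(s)=s$ and
\[
\varphi_k''=\frac{\varphi_{k-1}'}{\varphi_{k-1}}\varphi_k,\qquad\varphi_k(0)=0,\quad\varphi_k'(0)=1.
\]
Inductively, $\varphi_k(s)/s$ solves a Volterra equation with a bounded nonnegative kernel. So $\varphi_k\in C^2[0,\delta]$ exists, $\varphi_k'\ge1$, and $s\le\varphi_k(s)\le Cs$.

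On $I_k$ use the feedback $u^*=-\varphi_k'(\tau)X/\varphi_k(\tau)$. Then
\[
X=\varphi_k(\tau)M_k,\qquad dM_k=\frac{X(t-\delta)}{\varphi_k(\tau)}dW.
\]
On $I_{N-1}$ we have $X(t-\delta)=\tau$. By induction forward in time, $E|X(t-\delta)|^2$ is at most $C\tau^2$ on $I_k$ and is positive for small $\tau$. Hence $M_k$ is an $L^2$-bounded martingale with $E|M_k(t_k-)|^2>0$. It follows that $X(t_k)=0$ for all $k$ and that $u^*$ is feasible.

Put $p=\varphi_k'(\tau)M_k=-u^*$ and $r=\varphi_k'(\tau)X(t-\delta)/\varphi_k(\tau)$. Both are square integrable, and on $I_k$,
\[
-dp=\varphi_k''(\tau)M_kdt-r\,dW=r(t+\delta)1_{\{t+\delta<T\}}dt-r\,dW.
\]
This is \eqref{m2}, since $r(t+\delta)$ is $\cF_t$-measurable. Condition \eqref{m4} is void. Theorem \ref{suff} gives optimality, and strict convexity gives uniqueness. Finally, for $1\le k<N$ we have $p(t_k-)=M_k(t_k-)$, whereas $p(t_k)=0$ because $X(t_k)=0$.
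\end{proof}

This does not contradict \cite{WS}, whose invertibility assumption fails here. It shows that without that assumption a multiplier at time $T$ alone can be insufficient, however small the delay.

\subsection{Production-consumption choice problem}

We return to the unaltered scalar model \eqref{model}, in which $X$ is capital and $c$ is the net consumption rate.

\begin{corollary}
Let $f,\sigma$ be Lipschitz, let $\sigma$ be analytic or semialgebraic, and let $\eta$ be H\"older continuous. Allow square integrable rates $c$ of either sign.
\begin{itemize}
\item[(i)] A terminal interval of positive length can always be reached almost surely.
\item[(ii)] Suppose that $\sigma$ vanishes on no interval of positive length. Then an exact terminal capital can be reached almost surely if and only if $\sigma(\eta(T-N\delta))=0$. If this fails, every rate with $\int_0^Tc^2dt<\infty$ a.s., and in particular every such nonnegative rate, misses the goal almost surely.
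\item[(iii)] If $\sigma$ vanishes on an interval of positive length and $T>\delta$, every exact terminal capital can be reached almost surely.
\end{itemize}
\end{corollary}

\begin{proof}
Take $A=0$, $B=1$ and $u=-c$. Then $\cE(S)=\R$ if $S$ has interior points, $\cE(S)=\sigma^{-1}(0)$ if $S$ is nonempty with empty interior, and $\cE(\emptyset)=\emptyset$. Apply Theorem \ref{main}.
\end{proof}

With proportional risk $\sigma(y)=y$ and a positive capital history, no exact goal can be reached at any horizon. Now allow a hedge, so that $\sigma(y,v)=y-v$ with $|v|\le\varepsilon$. Then $K_1=[-\varepsilon,\varepsilon]$ and $K_2=\R$. With rates of either sign, an arbitrarily small hedging capacity therefore makes every exact goal attainable once $T>\delta$.

\section{Conclusions}

For the systems \eqref{state} with tame data, a terminal constraint propagates backward in steps of length $\delta$ until it reaches the initial path. This decides feasibility for non-convex targets and every delay. It also explains the form of the maximum principle, which is normal but must allow the adjoint process to be discontinuous at the times $T-k\delta$.

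Two questions are not settled here. The transversality condition \eqref{m4} covers only flat directions, and we have not derived its analogue along curved constraints or for inequality constraints. We have also assumed that the noise enters through $B$, and we do not know the feasibility criterion when it acts on the unactuated coordinates.

\begin{thebibliography}{99}\small

\bibitem{BSV} P. Bank, H. M. Soner and M. Vo\ss, Hedging with temporary price impact, \emph{Math. Financ. Econ.} 11 (2017), 215--239.

\bibitem{CW} L. Chen and Z. Wu, Maximum principle for the stochastic optimal control problem with delay and application, \emph{Automatica} 46 (2010), 1074--1080.

\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{vdDM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996), 497--540.

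\bibitem{EPQ} N. El Karoui, S. Peng and M. C. Quenez, A dynamic maximum principle for the optimization of recursive utilities under constraints, \emph{Ann. Appl. Probab.} 11 (2001), 664--693.

\bibitem{GM} G. Guatteri and F. Masiero, Stochastic maximum principle for problems with delay with general dependence on the past, arXiv:2002.03953.

\bibitem{HMS} M. Hairer, J. C. Mattingly and M. Scheutzow, Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations, \emph{Probab. Theory Related Fields} 149 (2011), 223--259.

\bibitem{JZ} S. Ji and X. Y. Zhou, A maximum principle for stochastic optimal control with terminal state constraints, and its applications, \emph{Commun. Inf. Syst.} 6 (2006), 321--338.

\bibitem{LLZZ} X. Liu, Q. L\"u, H. Zhang and X. Zhang, Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems, arXiv:2102.00652.

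\bibitem{LW} Q. L\"u and Y. Wang, A unified Kalman-type classification of controllability for linear stochastic systems, arXiv:2610.14975.

\bibitem{LYZ} Q. L\"u, J. Yong and X. Zhang, Representation of It\^o integrals by Lebesgue/Bochner integrals, \emph{J. Eur. Math. Soc.} 14 (2012), 1795--1823.

\bibitem{MSWZ} W. Meng, J. Shi, T. Wang and J.-F. Zhang, A general maximum principle for optimal control of stochastic differential delay systems, arXiv:2302.03339.

\bibitem{ST} H. M. Soner and N. Touzi, Dynamic programming for stochastic target problems and geometric flows, \emph{J. Eur. Math. Soc.} 4 (2002), 201--236.

\bibitem{Wang} F.-Y. Wang, Harnack inequality for SDE with multiplicative noise and extension to Neumann semigroup on nonconvex manifolds, \emph{Ann. Probab.} 39 (2011), 1449--1467.

\bibitem{WYYY} Y. Wang, D. Yang, J. Yong and Z. Yu, Exact controllability of linear stochastic differential equations and related problems, arXiv:1603.07789.

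\bibitem{WS} J. Wen and Y. Shi, Maximum principle for a stochastic delayed system involving terminal state constraints, arXiv:1705.04299.

\end{thebibliography}

\end{document}
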